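# Finitely Many Conflicts Do Not Ensure Stationarity of the Non-Convex Regularized Bundle Method

Claude

*Autonomous unpublished manuscript*

## 1. Abstract

Do and Artières (2012b) state that all cluster points of their non-convex regularized bundle method (NRBM) are stationary, provided that the risk is Lipschitz and that only finitely many conflicts are solved by changing a normal vector. We show that this statement is false. For every memory schedule fixed in advance, full memory included, we build an everywhere differentiable Lipschitz risk on the plane with the following behavior. From every starting point outside a ball, NRBM makes only descent steps, its gap is of exact order $1/t$, and its iterates accumulate on a circle that contains no stationary point.

We then prove that the statement is true in dimension one. It is also true in every dimension for path differentiable risks, if cutting planes are all kept or are discarded oldest first. Finally, with an exact line search the gap need not tend to zero, even for a semialgebraic risk.

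## 2. Introduction

We consider the problem

$$\min_{w\in\mathbb R^D} f(w),\qquad f(w)=\frac\lambda2\|w\|^2+R(w), \tag{1}$$

where the risk $R$ is Lipschitz with constant $G$. NRBM (Do and Artières, 2012a) is a cutting plane method for (1). The companion report (Do and Artières, 2012b), called *the report* below, makes three claims.

- The approximation gap is $O(1/t)$ (its Theorem 4.1).
- All cluster points are stationary if a certain kind of conflict occurs finitely often (its Theorem 4.4).
- Both results extend to the full line search variant (its Section 4.5).

The report presents the assumption on conflicts as what remains to be removed for a complete theory.

Our main result, Theorem 4.1, shows that stationarity can fail when this assumption holds, and even when no null step ever occurs. It also shows that the order $1/t$ of the gap is attained by one fixed risk in dimension two. Theorem 4.2 shows that the second claim becomes true if $D=1$, or if the risk is path differentiable and the memory is full or oldest-first. Theorem 4.3 refutes the third claim for exact line search.

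The failure comes from the locality measure. Classical non-convex bundle methods add up the lengths of the steps made since a cutting plane was built (Kiwiel, 1985). NRBM adds up their squares. Equation (45) of the report bounds this sum below by the squared distance travelled, which is not valid: steps of length $1/t$ cover an infinite distance with a finite sum of squares. We show that NRBM can be led to take such steps forever.

Several earlier negative results are related. Finding approximately stationary points of Lipschitz functions deterministically has a dimension dependent cost (Jordan et al., 2023), now known to be exponential (Kornowski, 2026; Ding and Yuan, 2026). These bounds concern a finite horizon and do not exclude asymptotic convergence on each fixed function. The $\Omega(1/\epsilon)$ bound of Zhang et al. (2010) for the convex regularized bundle method uses a dimension that grows with $1/\epsilon$. Daniilidis and Drusvyatskiy (2020) make the subgradient method cycle away from all stationary points.

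The closest construction is that of Ríos-Zertuche (2020), who makes the subgradient method accumulate on a circle of stationary points. We borrow from it the idea of prescribing gradients on small discs around a sequence that approaches a circle. There the step sizes can be chosen with the example. Here each step solves a quadratic program involving the stored cutting planes, and the objective must decrease at every iteration.

Section 3 describes the method and Section 4 contains the analysis.

## 3. Non-Convex Regularized Bundle Method (NRBM)

### 3.1 Notations

Dividing $f$ by $\lambda$ does not change the iterates, so we take $\lambda=1$ unless stated otherwise. We write $\partial$ for the Clarke subdifferential. A point $x$ is *stationary* if $0\in\partial f(x)$.

**Current and best solutions.** The point evaluated at iteration $t$ is $w_t$. The best point so far is $w_t^*$, and $f_t^*=f(w_t^*)$.

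**Cutting planes.** We identify a cutting plane (CP) $\langle a,w\rangle+b$ with the quadratic

$$Q(w)=\tfrac12\|w\|^2+\langle a,w\rangle+b=\tfrac12\|w-z\|^2+\text{const},$$

and call $z=-a$ its *center*. The CP built at iteration $j$ has a fixed normal vector $a_j$ and center $z_j$. Its offset may be lowered later, and $Q_j^t$ is its state at iteration $t$. A *raw* CP at $w_t$ has normal vector in $\partial R(w_t)$ and value $f(w_t)$ at $w_t$.

**Locality measure.** For $j\le t$, whether or not CP $j$ is still stored, let

$$s_j^t=\tfrac12\|w_j-w_j^*\|^2+\tfrac12\sum_{k=j+1}^t\|w_k^*-w_{k-1}^*\|^2 .$$

By the Cauchy–Schwarz inequality,

$$\|w_j-w_k^*\|^2\le 2(k-j+1)\,s_j^t\qquad(j\le k\le t). \tag{2}$$

**Bundle.** The bundle at iteration $t$ consists of the CPs with indices in a set $J_t$, where $t\in J_t\subseteq J_{t-1}\cup\{t\}$, and of the aggregated CP from iteration $t-1$. We call $(J_t)$ the *memory schedule*. It is *oldest-first* if $J_t=\{m_t,\dots,t\}$ for all $t$. Full memory is the case $m_t=1$.

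**Approximated problem.** The maximum of the CPs in the bundle has minimizer $w_{t+1}$ and minimum value $v_t$. We set $gap_t=f_t^*-v_t$. A CP is *tight* if its value at $w_{t+1}$ is $v_t$.

**Aggregation.** Optimality of $w_{t+1}$ means that it is a convex combination of the centers of the tight CPs. If several weight vectors $\alpha$ are possible, a fixed rule selects one from the set of these vectors. The same combination of the CPs is the aggregated CP $v_t+\frac12\|w-w_{t+1}\|^2$. The same combination of their locality measures is its locality measure $\tilde s_t$.

### 3.2 Algorithm

The method ensures that every CP $Q$ of the bundle, with locality measure $s$, satisfies

$$Q(w_t^*)\le f_t^*-s, \tag{3}$$

and that the newest CP satisfies

$$Q_t^t(w_t)\ge f_t^*. \tag{4}$$

The first bundle is the raw CP at $w_1$. At iteration $t\ge2$ the bundle is updated in one of two ways, and then the approximated problem is solved.

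- **Descent step** ($f(w_t)<f_{t-1}^*$). Each stored locality measure increases by $\frac12\|w_t^*-w_{t-1}^*\|^2$. Each stored CP, including the aggregated one, is lowered by the least amount that gives (3). The raw CP at $w_t$ is added.
- **Null step** (otherwise). The stored CPs do not change. The raw CP is added if it satisfies (3). If it does not, its offset is reset so that (3) and (4) hold. When no offset achieves this, its normal vector is first replaced by $-w_t^*$. This last case is called *NullStep2*, and it requires $w_t\ne w_t^*$.

The conflict test is printed with the opposite inequality in Algorithm 2 of the report. We follow its Eq. (6), as its proofs do. Our main example has no null step and is unaffected by this point. To study cluster points we disable the stopping test $gap_t<\epsilon$.

## 4. Convergence analysis for NRBM

After some preliminary results, we give the counterexample in Section 4.3 and the corrected convergence theorem in Section 4.4. Line search is treated in Section 4.5.

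### 4.1 Assumptions

The first two assumptions are those of the report.

- **H1:** $R$ is Lipschitz with constant $G$.
- **H2:** NullStep2 occurs finitely many times.
- **H3:** $R$ is *path differentiable*. This means that for every absolutely continuous curve $W$ and almost every $\sigma$, we have $(R\circ W)'(\sigma)=\langle a,W'(\sigma)\rangle$ for all $a\in\partial R(W(\sigma))$.

H3 is used only in Section 4.4. It holds for Lipschitz functions that are $C^1$, convex, Clarke regular or semialgebraic (Davis et al., 2020; Bolte and Pauwels, 2021). It passes from $R$ to $f$ because $\partial f(w)=w+\partial R(w)$.

### 4.2 Preliminary results

The first lemma collects facts that are essentially in the report.

**Lemma 4.1** *For every memory schedule:*

*(a) $\tilde s_t+\frac12\|w_{t+1}-w_t^*\|^2\le gap_t$.*

*(b) After the update at iteration $t\ge2$, the aggregated CP is at least $f_t^*-gap_{t-1}+\frac12\|w-w_t\|^2$ at every $w$. Hence $gap_t\le gap_{t-1}-\frac12\|w_{t+1}-w_t\|^2$.*

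*(c) There is a probability vector $\beta^t$ with $(-w_{t+1},\tilde s_t)=\sum_{j\le t}\beta_j^t\,(a_j,s_j^t)$.*

*(d) Under H1, the sequences $(w_t)$ and $(a_t)$ are bounded and $gap_t=O(1/t)$.*

**Proof** Averaging (3) with the weights $\alpha$ gives (a).

The aggregated CP enters iteration $t$ with center $w_t$ and minimum value $f_{t-1}^*-gap_{t-1}$. If it is lowered, its minimum value becomes $f_t^*-\tilde s_{t-1}-\frac12\|w_t-w_{t-1}^*\|^2$. By (a), both values are at least $f_t^*-gap_{t-1}$. This gives (b).

Part (c) follows by induction, since a descent step adds the same amount to all locality measures.

By induction, $\|w_t\|$ and $\|a_t\|$ are at most $\bar G=\max(G,\|w_1\|)$. By (4), $gap_t\le Q_t^t(w_t)-Q_t^t(w_{t+1})\le2\bar G\|w_{t+1}-w_t\|$. With (b) we get $gap_t+gap_t^2/(8\bar G^2)\le gap_{t-1}$, which implies $gap_t=O(1/t)$. ■

Parts (a) to (c) use no property of $R$, so they hold for any sequence of oracle answers. The next lemma shows that the gap cannot decrease faster than $1/t$ near a non-stationary point.

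**Lemma 4.2** *Assume H1 and H2, and let $x$ be non-stationary. There are $r,c,C>0$ such that no point at distance less than $3r$ from $x$ is stationary, and such that the following holds for all large $t$ with $\|w_t^*-x\|\le r$. Some $j\le t$ satisfies*

$$\|w_j-x\|\ge3r\quad\text{and}\quad s_j^t\le C\tilde s_t,$$

*and $gap_t\ge\tilde s_t\ge c/t$.*

**Proof** By separation and upper semicontinuity of $\partial R$, there are a unit vector $\nu$ and $r>0$ such that $\langle x+a,\nu\rangle\ge4r$ whenever $a\in\partial R(w)$ and $\|w-x\|<3r$. Such points $w$ are not stationary.

For large $t$ with $\|w_t^*-x\|\le r$, Lemma 4.1 gives

$$\sum_j\beta_j^t\langle x+a_j,\nu\rangle=\langle x-w_{t+1},\nu\rangle\le2r .$$

The $a_j$ are bounded, so the indices with $\langle x+a_j,\nu\rangle<4r$ have total weight bounded away from zero. Each of them is a NullStep2 index or satisfies $\|w_j-x\|\ge3r$.

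There are finitely many NullStep2 indices $k$. Each has $s_k^t\ge s_k^k>0$, so $\beta_k^t\le gap_t/s_k^k\to0$. Hence the indices with $\|w_j-x\|\ge3r$ have total weight at least some constant $1/C$, and one of them satisfies $s_j^t\le C\tilde s_t$. Finally, (2) gives $4r^2\le2t\,s_j^t\le 2Ct\,\tilde s_t$. ■

### 4.3 Non-Stationary Cluster Points and Convergence Rate

**Theorem 4.1** *Let $\lambda,G>0$ and fix a memory schedule. There is a $G$-Lipschitz, compactly supported, everywhere differentiable risk on $\mathbb R^2$, of class $C^\infty$ outside a circle $S$, such that for every starting point with $\|w_1\|\ge G/\lambda$:*

1. *Every iteration $t\ge2$ is a descent step, so H2 holds. The risk is affine near every iterate.*
2. *The set of cluster points of $(w_t^*)$ is $S$.*
3. *Every $\xi\in\partial f(x)$ with $x\in S$ satisfies $\|\xi\|\ge cG$.*
4. *For all $t\ge2$, $\;cG^2/(\lambda t)\le gap_t\le CG^2/(\lambda t)$.*

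*The positive constants $c,C$ do not depend on $\lambda$, $G$ or $w_1$.*

We first choose the oracle answers and then interpolate them. At each iteration we pick the next point on a slightly smaller circle and find the stored CP that is highest there. We place the new center on the opposite side of that point from the center of this CP. The chosen point then solves the approximated problem. The difficulty is to keep the resulting gradients nearly tangent to the circle for all time.

Take $\lambda=1$ and $\gamma=1/100$. Let $y^\perp$ be the rotation of $y$ by $+90^\circ$. For $0.99\le\|y\|\le1$, a unit vector $u$ is *forward at $y$* if

$$|\langle u,y\rangle|\le\tfrac15\quad\text{and}\quad\langle u,y^\perp\rangle>0 .$$

Such a vector makes an angle of less than $12^\circ$ with $y^\perp$. In particular, two forward vectors at $y$ have inner product at least $1/2$. We write

$$f_t=f(w_t),\qquad \Delta_t=f_t-f_{t+1},\qquad d_t=w_{t+1}-w_t,\qquad h_t=\|d_t\|.$$

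**The first three iterations.** Fix $w_1$ with $\|w_1\|\ge2$ and answer $R(w_1)=0$, $a_1=0$. Then $w_2=0$.

At $w_2$, answer $R(0)=1$ and $z_2=(1,0)$. This is a descent step, and the stored CPs get locality measure at least 2. By (3) their value at $z_2$ is at most $-1/2$, while the new CP has minimum value $1/2$. So only the new CP is tight, and $w_3=(1,0)$.

For all $t\ge3$ we answer $R(w_t)=0$, so that $f_t=\frac12\|w_t\|^2$. Choose $z_3$ with $\|z_3-w_3\|=\gamma$ and $0<\frac12-\frac12\|z_3\|^2\le\gamma^5/4$. Iteration 3 is a descent step, after which the stored CPs have locality measure at least $1/2$. Their value at $z_3$ is at most $f_3-\frac12+\gamma$, so again only the new CP is tight. Thus

$$w_4=z_3,\qquad gap_3=\gamma^2/2,\qquad v_3=(1-\gamma^2)/2,\qquad 0<\Delta_3\le\gamma\, gap_3^2 .$$

**Lemma 4.3** *The centers $z_t$, $t\ge4$, can be chosen so that for all $t\ge4$:*

*(i) $0<\Delta_t\le\gamma\,gap_t^2$, $\;v_t-v_{t-1}\ge\Delta_t$, and $\|w_{t+1}\|\ge0.99$;*

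*(ii) $gap_t=\gamma h_t$, and $d_t/h_t$ is forward at $w_{t+1}$;*

*(iii) $z_t=w_{t+1}+\rho_tu_t$, where $\gamma/2\le\rho_t\le2\gamma$ and $u_t$ is forward at $w_{t+1}$.*

**Proof** Let $t\ge4$ and assume the claims for smaller indices. Put $\rho_3=0$ and $u_3=0$. Since $\Delta_{t-1}>0$, iteration $t$ is a descent step. Let $M$ be the maximum of the stored CPs after their update, including the aggregated CP. It does not depend on $z_t$.

All centers have norm at most $1+2\gamma$, so $M$ is $2.1$-Lipschitz on the unit disc. Also $M(w_t)\le v_{t-1}$. Together with Lemma 4.1(b), this gives, for $\|y\|\le1$,

$$gap_{t-1}-\Delta_{t-1}-2.1\|y-w_t\|\;\le\; f_t-M(y)\;\le\; gap_{t-1}-\tfrac12\|y-w_t\|^2. \tag{5}$$

*Step 1: the next point.* Set $\Delta_t=\gamma^4gap_{t-1}^2$. Then

$$\Delta_{t-1}+\Delta_t\le2\gamma\, gap_{t-1}^2. \tag{6}$$

Hence $f_t-\Delta_t\ge v_{t-1}\ge v_3$, and the circle $\frac12\|y\|^2=f_t-\Delta_t$ has radius at least $0.99$.

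Move $y$ counterclockwise through half of this circle, starting on the ray through $w_t$. By (5), $f_t-M(y)>\gamma\|y-w_t\|$ whenever $\|y-w_t\|\le gap_{t-1}/3$. This holds at the starting point, whose distance to $w_t$ is at most $2\Delta_t$. At the end point, $f_t-M(y)<0$. So some intermediate point, which we name $w_{t+1}$, satisfies

$$v:=M(w_{t+1})=f_t-\gamma h_t .$$

Moreover $h_t>gap_{t-1}/3$ and $\gamma h_t\le gap_{t-1}-\frac12h_t^2$. In particular $h_t\le gap_3/\gamma=\gamma/2$. By (6), $\Delta_{t-1}+\Delta_t\le\frac12h_t^2$, and therefore

$$v-v_{t-1}=gap_{t-1}-\gamma h_t-\Delta_{t-1}\ge\Delta_t>0. \tag{7}$$

We also have $\langle d_t,w_{t+1}\rangle=\frac12h_t^2-\Delta_t\in[0,\frac12h_t^2]$. The move is counterclockwise, so $d_t/h_t$ is forward at $w_{t+1}$.

*Step 2: the highest stored CP has a nearby center.* Let $Q$ be a stored CP with $Q(w_{t+1})=v$. Let $z$ be its center and $s$ its locality measure. Convexity and (7) give

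$$0<Q(w_{t+1})-Q(w_t)\le\langle w_{t+1}-z,d_t\rangle .$$

So $w_{t+1}-z=\rho u$ with $\rho>0$, $\|u\|=1$ and $\langle u,d_t\rangle>0$. The same inequality and (3) give

$$s\le(\gamma+\rho)h_t. \tag{8}$$

Since $\rho\le2.1$, we have $s<1/2$, so $Q$ is neither CP 1 nor CP 2. If $Q$ is the aggregated CP, then $z=w_t$ and $u=d_t/h_t$ is forward, and we go to Step 4.

Otherwise $Q=Q_j^t$ with $3\le j<t$. For $j<k<t$ put $x_k=h_k/(2\gamma)\le1$, and let $X=\sum_{j<k<t}x_k$. By (ii), $\frac12h_k^2=x_k\,gap_k$. Lemma 4.1(b) then gives $gap_{k-1}\ge(1+x_k)gap_k$. Since $gap_{t-1}\ge\gamma h_t$, we obtain

$$s\ge\sum_{j<k<t}x_k\,gap_k\ge\gamma h_t\sum_{j<k<t}x_k\Big(1+\sum_{k<i<t}x_i\Big)\ge\gamma h_t\,\frac{X^2}2 .$$

On the other hand, $\rho\le\rho_j+\sum_{k=j+1}^th_k\le\gamma(3+2X)$. So (8) yields $X^2/2\le4+2X$. Hence $X<6$ and $\rho<15\gamma<1/5$.

*Step 3: $u$ is forward.* Expanding the squared norm of $z=w_{t+1}-\rho u=w_{j+1}+\rho_ju_j$ in both ways gives

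$$\rho\langle u,w_{t+1}\rangle=E-\rho_j\langle u_j,w_{j+1}\rangle,\qquad E=\tfrac12(\rho^2-\rho_j^2)-(f_{j+1}-f_{t+1}).$$

Offsets never increase, so $Q(w_{j+1})\le v_j$. By (i) and (7),

$$\tfrac12(\rho^2-\rho_j^2)=Q(w_{t+1})-Q(w_{j+1})\ge v-v_j\ge f_{j+1}-f_{t+1}>0 .$$

Thus $\rho>\rho_j$ and $0\le E\le\rho(\rho-\rho_j)\le(\rho-\rho_j)/5$. It follows that

$$\rho\,|\langle u,w_{t+1}\rangle|\le\frac{\rho-\rho_j}5+\frac{\rho_j}5=\frac\rho5 .$$

So $u$ or $-u$ is forward. Since $d_t/h_t$ is forward and $\langle u,d_t\rangle>0$, it is $u$.

*Step 4: the new CP.* Set

$$u_t=u,\qquad \rho_t=\frac{\gamma h_t-\frac12h_t^2}{\langle u,d_t\rangle},\qquad z_t=w_{t+1}+\rho_tu .$$

Since $h_t/2\le\langle u,d_t\rangle\le h_t$ and $h_t\le\gamma/2$, (iii) holds. The raw CP with center $z_t$ satisfies

$$Q_t^t(w_{t+1})=f_t-\tfrac12h_t^2-\rho_t\langle u,d_t\rangle=v .$$

So $Q$ and $Q_t^t$ both attain the maximum of the bundle at $w_{t+1}$, and this point lies between their centers. It is therefore the solution of the approximated problem, with $v_t=v$ and $gap_t=\gamma h_t$. Finally, $\Delta_t\le9\gamma^4h_t^2\le\gamma\, gap_t^2$. ■

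**Proof of Theorem 4.1**

*Independence of the starting point.* Only CP 1 and its aggregated copy depend on $w_1$. We saw that they are not tight at iteration 2. For $t\ge3$ and any $\|w_1\|\ge2$, (3) gives $Q_1^t(w_{t+1})\le f_t-2+h_t<v_t$ as long as CP 1 is stored. By induction, the same answers produce the same iterates and the same tight CPs at all $t\ge2$, for every such $w_1$.

*Interpolation.* The radii $r_t=\|w_t\|$, $t\ge3$, decrease strictly to some $r_\infty\ge0.99$. Let $S$ be the circle of radius $r_\infty$ about 0. Put $\eta_t=\min_{3\le k\le t}(r_k-r_{k+1})$. The discs $B_t$ with center $w_t$ and radius $\eta_t^2$ are pairwise disjoint, and $\operatorname{dist}(B_t,S)\ge\eta_t/2$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[0,\infty)$, with $|\psi'|\le1$. Put $\chi(s)=\psi(\gamma^2\log s)$ and $\chi(0)=1$, so that $|s\chi'(s)|\le\gamma^2$. Fix a smooth function $R_0$, supported in $\|w\|\le0.9$ and equal to $1-\langle w_3,w\rangle$ near 0. Define

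$$R(w)=R_0(w)-\sum_{t\ge3}\chi\big(\|w-w_t\|/\eta_t^2\big)\,\langle z_t,w-w_t\rangle. \tag{9}$$

This function is smooth outside $S$, is affine near each iterate, and gives the prescribed answers. Near $S$ we have $|R(w)|\le8\operatorname{dist}(w,S)^2$, so $R$ is differentiable on $S$ with gradient zero. On $B_t$, writing $\chi$ for the value of the cutoff,

$$\nabla f(w)=(1-\chi)\,w+\chi\,(w-z_t)+e,\qquad\|e\|\le2\gamma^2. \tag{10}$$

The gradient of $R$ is thus bounded everywhere by the absolute constant $G_0=\max(2,\sup\|\nabla R_0\|)$, and $R$ is $G_0$-Lipschitz. Claim 1 follows.

*No point of $S$ is stationary.* Let $x\in S$ and $\nu=(x-x^\perp)/\|x\|$. Near $x$ and outside the discs, $\nabla f(w)=w$, and $\langle x,\nu\rangle\ge0.99$.

By Lemma 4.1(d), $h_t\to0$, so $w-z_t=-\rho_tu_t+o(1)$ on $B_t$. Along discs tending to $x$,

$$\liminf\,\langle-\rho_tu_t,\nu\rangle\ge\frac\gamma2(\cos12^\circ-\sin12^\circ)>\frac\gamma3 .$$

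By (10), every limit $\xi$ of gradients at points tending to $x$ satisfies $\langle\xi,\nu\rangle\ge\gamma/3-3\gamma^2$. So does every element of their convex hull $\partial f(x)$. As $\|\nu\|=\sqrt2$, we get $\|\xi\|\ge\gamma/5$. This is claim 3.

*The gap and the cluster set.* All cluster points lie on $S$. If $t\,gap_t$ tended to zero along a subsequence, a further subsequence of the iterates would converge to a point of $S$, contradicting Lemma 4.2. All gaps are positive, so with Lemma 4.1(d) we obtain claim 4.

By Lemma 4.3(ii), $\sum h_t=\infty$, and the polar angle advances by at least $h_t/2$ at each step $t\ge4$. The iterates therefore make infinitely many turns with vanishing steps. This proves claim 2.

*Scaling.* For general $\lambda$ and $G$, use the risk $\lambda L^2R(w/L)$ with $L=G/(\lambda G_0)$. Iterates are multiplied by $L$, subgradients by $\lambda L$, and gaps by $\lambda L^2$. The condition $\|w_1\|\ge G/\lambda$ implies $\|w_1/L\|\ge2$. ■

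### 4.4 Stationary Solution

In the example, $f$ is constant on $S$ but has Clarke subgradients that are not orthogonal to $S$. So H3 fails. With full or oldest-first memory, H3 must fail in every counterexample.

**Theorem 4.2** *Assume H1 and H2. Every cluster point of $(w_t^*)$ is stationary in each of the following cases:*

*(a) $D=1$;*

*(b) H3 holds and the memory schedule is oldest-first, which includes full memory.*

We pass to a limit curve and apply the chain rule, as Davis et al. (2020) do for the subgradient method. With a long memory, old CPs deflect the steps, and the limit need not be a subgradient curve. The following lemma handles that case. Its integral potential is modeled on the mean width argument for self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015).

**Lemma 4.4** *For every integer $k\ge0$ and every $\kappa>0$ there is $A=A(k,\kappa)>0$ with the following property. Let $\ell_1,\dots,\ell_n$ be affine functions on a Euclidean space of dimension $k$, let $g_1,\dots,g_n$ lie in a ball of radius one, and let $\delta>0$. Suppose that*

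$$\ell_t(g_j)\le b_j:=\ell_j(g_j)-\delta\qquad\text{for all }j<t .$$

*Put $L=\sum_{t<n}\|\nabla\ell_{t+1}-\nabla\ell_t\|$ and $V=\max_{i,j}(\ell_i(g_j)-b_j)$. Then $n\delta\le\kappa L+AV$.*

**Proof** We use induction on $k$. For $k=0$ the functions are constants and $n\delta\le\ell_1-b_n\le V$.

Let $k\ge1$, $A'=A(k-1,\kappa/3)$ and $\eta=\kappa/(6A')$. For an interval $I$ of indices, define $L(I)$ and $V(I)$ using only indices in $I$. Call $I$ *thin* if the points $g_j$, $j\in I$, lie within $\eta$ of an affine hyperplane $H$.

For a thin $I$, project these points onto $H$. Replace $\ell_t$ by $\ell_t|_H-\eta L_t$, where $L_t=L(\{1,\dots,t\})$. The difference $\ell_t(g_j)-\ell_j(g_j)$ increases by at most

$$\eta\|\nabla\ell_t-\nabla\ell_j\|-\eta(L_t-L_j).$$

This is at most 0 for $t>j$, and at most $2\eta L(I)$ in all cases. The induction hypothesis gives $|I|\delta\le\frac23\kappa L(I)+A'V(I)$.

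Now split $\{1,\dots,n\}$ from left to right, closing each interval as soon as it is not thin. Only the last interval can be thin. Removing the last index of any interval leaves a thin one, and $\delta\le V(I)$. So each interval satisfies

$$|I|\delta\le\tfrac23\kappa L(I)+(A'+1)V(I).$$

Let $C=3(A'+1)/\kappa$. If $L(I)\ge CV(I)$, then $|I|\delta\le\kappa L(I)$. For the last interval we use $V(I)\le V$. It remains to bound, by a constant times $V$, the sum of $V(I)$ over the intervals that are not thin and have $L(I)<CV(I)$.

Let $K$ be the convex hull of all the $g_j$. For $1\le p\le n+1$, let $F_p$ be the largest convex function on $K$ with $F_p(g_j)\le b_j$ for $j<p$ and $F_p(g_j)\le b_j+V$ for $j\ge p$. Then

$$F_1\ge\dots\ge F_{n+1}=F_1-V,\qquad F_p\ge\ell_i\ \text{ for } i\ge p .$$

Let $I=\{p,\dots,q-1\}$ be one of the remaining intervals, and let $i,j\in I$ attain $V(I)$. The concave function $\varphi=\ell_i-F_q$ satisfies $\varphi\le F_p-F_q$ and $\varphi(g_j)\ge V(I)$. For every $l\in I$,

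$$\varphi(g_l)\ge(\ell_i-\ell_l)(g_l)\ge(\ell_i-\ell_l)(g_i)-2L(I)\ge-(1+2C)V(I).$$

Let $K_I$ be the convex hull of the $g_l$, $l\in I$, and let $\theta=1/(4+4C)$. By concavity, $\varphi\ge V(I)/2$ on $(1-\theta)g_j+\theta K_I$.

Since $I$ is not thin, we can choose $k+1$ of its points successively, each at distance more than $\eta$ from the affine hull of the previous ones. So $K_I$ has volume at least $\eta^k/k!$, and

$$\int_K(F_p-F_q)\ge\frac{(\theta\eta)^k}{2\,k!}V(I).$$

The left sides add up to at most $\operatorname{vol}(K)\,V\le2^kV$. ■

**Proof of Theorem 4.2** Suppose that $w_T^*\to x$ along a sequence of indices $T$, with $x$ non-stationary. We pass to subsequences freely. Let $r$ and $c$ be given by Lemma 4.2.

*Step 1: a curve in a level set.* By Lemmas 4.1(d) and 4.2, there are indices $j=j(T)\le T$ with $\|w_j-x\|\ge3r$ and $s_j^T\le C_1/T$. Fix $\sigma_*\in(0,1)$ with $2\sigma_*C_1<r^2$, and let $k=\max(j,\lceil\sigma_*T\rceil)$. For large $T$, (2) gives $\|w_j-w_k^*\|\le r$. Hence

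$$\|w_k^*-x\|\ge2r,\qquad\sum_{t=k+1}^T\tfrac12\|w_t^*-w_{t-1}^*\|^2\le C_1/T. \tag{11}$$

We may assume $k/T\to b\in[\sigma_*,1]$.

Let $W_T$ be the piecewise linear curve with $W_T(t/T)=w_t$, restricted to $[\sigma_*,1]$. Let $\Lambda_T(\sigma)$ be its length on $[\sigma_*,\sigma]$. By Lemma 4.1(b) and (d),

$$\int_{\sigma_*}^1\|W_T'\|^2\le2T\,gap_{\lfloor\sigma_*T\rfloor-1}=O(1).$$

So $W_T$ and $\Lambda_T$ are bounded in the Sobolev space $H^1$. Along a subsequence they converge uniformly to absolutely continuous limits $W$ and $\Lambda$.

By Lemma 4.1(a), $\|w_t-w_t^*\|\to0$. Thus $f\circ W$ is the constant $\lim f_t^*$, $W(1)=x$, and $\|W(b)-x\|\ge2r$. Let $b'\in(b,1)$ be the last time at which $\|W-x\|=r/2$. On $[b',1]$ the curve is non-constant and stays within $r/2$ of $x$.

If $D=1$, then $f$ is constant on a non-degenerate interval within $r/2$ of $x$. Its interior points are stationary, contrary to Lemma 4.2. This proves (a).

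For (b), choose $\sigma_0\in(b',1)$ at which $p=W'(\sigma_0)$ exists and is non-zero, $\Lambda$ is differentiable, and the chain rule holds. Then $K=\partial f(W(\sigma_0))$ is orthogonal to $p$ and does not contain 0. Let $K_\varepsilon$ be its closed $\varepsilon$-neighborhood.

By H2 and upper semicontinuity, for each $\varepsilon>0$, all small $h>0$ and all large $T$,

$$w_i+a_j\in K_\varepsilon\quad\text{whenever } |i/T-\sigma_0|\le2h\text{ and }|j/T-\sigma_0|\le2h. \tag{12}$$

Let $t_0=\lfloor\sigma_0T\rfloor$. We may assume $m_{t_0}/T\to\mu\le\sigma_0$. Note that $m_t$ is non-decreasing.

*Step 2: short memory, $\mu=\sigma_0$.* The aggregated CP at iteration $t$ has center $w_t$, so

$$w_t-w_{t+1}=\sum_{j\in J_t}\alpha_j(w_t+a_j).$$

By (12), for $t_0\le t\le t_0+hT$ these vectors lie in the convex cone generated by $K_\varepsilon$. Take $\varepsilon=\operatorname{dist}(0,K)/3$. Every vector $q$ in this cone satisfies $|\langle q,p\rangle|\le\frac12\|q\|\|p\|$.

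Summing over $t$ and letting $T\to\infty$ gives this inequality for $q=(W(\sigma_0)-W(\sigma_0+h))/h$. Letting $h\to0$ gives it for $q=-p$, a contradiction.

*Step 3: long memory, $\mu<\sigma_0$.* Fix $\varepsilon\in(0,1)$. Take $h<\sigma_0-\max(\mu,b')$ small enough for (12), and let $I$ be the set of integers in $[t_0-hT,t_0]$. For large $T$, the CPs built during $I$ are all kept until iteration $t_0$. Lemma 4.2 gives $gap_{t-1}\ge\tilde s_{t-1}\ge c/T$ for $t\in I$.

The quantity

$$\Phi_t=gap_{t-1}-\sum_{i=2}^t\tfrac12\|w_i^*-w_{i-1}^*\|^2$$

is non-increasing. By (11) and Lemma 4.1(d), it decreases by $O(1/T)$ over $I$. So $I$ splits into at most $N$ blocks of consecutive indices, on each of which $\Phi$ varies by at most $c/T$. The number $N$ does not depend on $\varepsilon$, $h$ or $T$.

For $j<t$ in one block, Lemma 4.1(a) gives $\frac12\|w_j-w_j^*\|^2\le gap_{j-1}-\tilde s_{j-1}$. Hence

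$$s_j^t\le gap_{t-1}+(\Phi_j-\Phi_t)-\tilde s_{j-1}\le gap_{t-1}.$$

We also have $Q_j^{t-1}(w_t)\le f_{t-1}^*-gap_{t-1}$. So a descent step at $t$ lowers CP $j$ by at most $f_{t-1}^*-f_t^*$. Therefore $Q_j^t-f_t^*$ does not decrease with $t$ inside the block, and (4) gives $Q_j^{t-1}(w_j)\ge f_{t-1}^*$. By convexity,

$$\langle w_j+a_j,\,w_j-w_t\rangle\ge Q_j^{t-1}(w_j)-Q_j^{t-1}(w_t)\ge c/T. \tag{13}$$

Let $P$ be the linear map that multiplies $p$ by $\varepsilon$ and fixes its orthogonal complement. Let $B=1+\max_{\xi\in K}\|\xi\|$. By (12), the vectors $g_j=P^{-1}(w_j+a_j)/B$ lie in the unit ball.

By (13), Lemma 4.4 applies to each block with $\ell_t=\langle\,\cdot\,,Pw_t\rangle$ and $\delta=c/(BT)$. Here $V\le\delta+\operatorname{diam}\{Pw_t:t\in I\}$. Summing over the blocks and letting $T\to\infty$, we get for every $\kappa>0$

$$\frac{ch}B\le\kappa\big(\Lambda(\sigma_0)-\Lambda(\sigma_0-h)\big)+N\,A(D,\kappa)\operatorname{diam}PW([\sigma_0-h,\sigma_0]).$$

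Dividing by $h$ and letting $h\to0$ gives

$$c/B\le\kappa\Lambda'(\sigma_0)+N\,A(D,\kappa)\,\varepsilon\|p\| .$$

Letting $\varepsilon\to0$ and then $\kappa\to0$ yields $c\le0$, a contradiction. ■

We do not know whether part (b) holds for arbitrary memory schedules.

### 4.5 Line Search Variant

In this section $\tilde w_t$ denotes the solution of the approximated problem. With *exact line search*, $w_{t+1}$ minimizes $f$ on the ray from $w_t^*$ through $\tilde w_t$. The *greedy* strategy adds a CP at $w_{t+1}$ only. The *full* strategy adds CPs at both $\tilde w_t$ and $w_{t+1}$, in either order, using the updates of Section 3.2.

The report claims its results for the full strategy, using only that the line search stays in the initial sublevel set. It leaves the greedy strategy open. The following example, in the spirit of the cycles of Powell (1973), covers both.

**Theorem 4.3** *For $\lambda=1$ there are a semialgebraic Lipschitz risk on $\mathbb R^2$ and a starting point such that NRBM with exact line search has $gap_t=1/200$ for all $t$, and $(w_t^*)$ has no stationary cluster point. This holds for both strategies and every memory schedule.*

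**Proof** Let $\Omega$ be the rotation by $+90^\circ$. Let $\Gamma$ be the union of the images of the segment $\{(1+2s,1+s):0\le s\le1/4\}$ under the four powers of $\Omega$. Define

$$R(w)=\tfrac1{10}\|w\|_\infty+\min\big(\operatorname{dist}(w,\Gamma)^2,1\big)-\tfrac12\min(\|w\|^2,4).$$

This risk is semialgebraic, 5-Lipschitz and invariant under $\Omega$. Put $p_t=1+2^{-t}$ and $w_1=(p_1,p_2)$. We show by induction that $w_t^*=w_t=\Omega^{t-1}(p_t,p_{t+1})$, and that $\|\tilde w_t-w_t\|=1/10$.

By symmetry we may take $w_t=(p_t,p_{t+1})$. This point lies on $\Gamma$ and has norm less than 2, so $\partial f(w_t)=\{(1/10,0)\}$. The raw CP at $w_t$ has center $z=w_t-(1/10,0)$ and minimum value $f(w_t)-1/200$.

If $t\ge2$, then $w_t$ is at distance at least $1.9$ from both $w_{t-1}$ and $\tilde w_{t-1}$. So every other CP has locality measure greater than 1. All normal vectors have norm at most 5, so all CPs are 7-Lipschitz on the disc of radius 2. By (3), the other CPs are at most $f(w_t)-0.3$ at $z$. Hence $\tilde w_t=z$ and $gap_t=1/200$.

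The search ray is $\{(\xi,p_{t+1}):\xi\le p_t\}$. On it $f\ge p_{t+1}/10$, and equality requires a point of $\Gamma$ with $|\xi|\le p_{t+1}$. The only such point is $(-p_{t+2},p_{t+1})=\Omega(p_{t+1},p_{t+2})$, where equality does hold. Its value is less than $f(w_t)=p_t/10$. This completes the induction.

The cluster points are $(\pm1,\pm1)$. The set $\partial f(1,1)$ is the segment from $(1/10,0)$ to $(0,1/10)$, which does not contain 0. The other three points follow by symmetry. ■

The step that breaks is Eq. (8) of the report: a move beyond $\tilde w_t$ can add more than $gap_t$ to the locality measures. The steps in this example eventually violate any Armijo condition with a fixed positive constant, so Theorem 4.3 says nothing about line searches that enforce sufficient decrease.
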